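# The Price of Feedback Noise in Performance Metric Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

If a practitioner cannot rank classifiers whose scores differ by less than $\epsilon_\Omega$, how well can her performance metric be learned from $Q$ pairwise comparisons? We answer this question for $k$-class problems. For linear metrics, and for linear-fractional metrics with well-conditioned denominators, the optimal error on the worst data distribution is

$$\Theta\Big(\frac kt+\Big(\frac{k^2}{t}\Big)^{1/3}\Big)\cdot\epsilon_\Omega,\qquad t=\frac{\log Q}{\log\log Q},$$

for all budgets from $k^5$ to $\exp(k^{2-\delta})$. Thus every procedure with polynomially many queries magnifies the noise by a factor of nearly $k$, and a constant factor costs $2^{\Theta(k^2)}$ queries. The lower bound holds for adaptive randomized procedures and for metrics arbitrarily close to accuracy. The upper bound holds for every distribution. It rests on a new polytope approximation of the set of confusion matrices, which needs far fewer vertices than a general convex body does.

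## 1 Introduction

Hiranandani, Boodaghians, Mehta and Koyejo [1] introduced *metric elicitation*: the task of learning a practitioner's performance metric by asking her which of two classifiers she prefers. Their procedure for binary classification is both query efficient and robust. It asks $O(\log(1/\epsilon))$ queries. If the oracle may err on pairs whose scores differ by less than $\epsilon_\Omega$, its error is $O(\epsilon+\sqrt{\epsilon_\Omega})$, under regularity assumptions on the data. The same authors later extended the approach to $k$ classes [2]. These results do not say how much of the noise must pass into the elicited metric, or how much can be removed by asking more questions.

**Noise Amplification:** We say that an elicited metric has error $e$ if it ranks correctly every pair of classifiers whose true scores differ by more than $e$. The oracle meets this standard with $e=\epsilon_\Omega$, so we call $e/\epsilon_\Omega$ the *amplification*. For two classes it can be made constant with logarithmically many queries. For many classes, query efficiency and robustness conflict. Table 1 gives the trade-off.

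| Query budget $Q$ | Optimal amplification, up to constants |
|---|---|
| $k^a$, for $a\ge5$ | $k\log\log k/\log k$ |
| $\exp(k^a)$, for $0<a\le 1/2$ | $k^{1-a}\log k$ |
| $\exp(k^a)$, for $1/2<a<2$ | $(k^{2-a}\log k)^{1/3}$ |
| $\exp(ak^2)$, for large $a$ | $1$ |

*Table 1: Amplification on the worst distribution, for fixed $a$ and growing $k$.*

**Example:** A clinician compares systems that choose among $k$ diagnoses. Her rewards are close to those of plain accuracy, and whenever two systems look equally good she picks the more accurate one. We show that this habit can hide her true rewards completely. For polynomially many queries, her answers coincide with those of someone who cares only about accuracy. Yet the system finally delivered to her falls short of the best one by nearly $k$ times the smallest difference she can perceive.

This paper contributes the following.

- We prove a lower bound on the error of every elicitation procedure (Theorem 2). It applies even to the easier task of finding one good classifier.
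- We show that the set of confusion matrices is approximated within a factor $O(k/T)$ by $k^4(2T)^{O(T+T^3/k)}$ of its points (Proposition 1). A Euclidean ball of the same dimension requires $\exp(\Omega(T^2))$ points.
- We turn this approximation into an elicitation procedure for linear and linear-fractional metrics (Theorem 1). It matches the lower bound up to constant factors (Theorem 3).

## 2 Background

Let $(X,Y)\sim\mathbb P$ with $Y\in[k]=\{1,\dots,k\}$ and $k\ge2$. The vector $\eta(x)$ with entries $\eta_i(x)=\mathbb P(Y=i\mid X=x)$ lies in the probability simplex $\Delta_k$. A classifier is a measurable map $h:\mathcal X\to\Delta_k$, so randomization is allowed, as in [1, 2]. Its confusion matrix is

$$C(h)=\mathbb E[\eta(X)h(X)^\top],\qquad\text{that is,}\qquad C_{ij}(h)=\mathbb P(Y=i,\ h=j).$$

The set $\mathcal C$ of all confusion matrices is convex and compact, because the classifiers form a weakly compact convex subset of $L_2$. We write $\langle M,C\rangle=\sum_{ij}M_{ij}C_{ij}$, so that $\langle M,C(h)\rangle=\mathbb E\langle M^\top\eta(X),h(X)\rangle$. The entries of $C$ sum to one, so every affine function on $\mathcal C$ has this form. Logarithms are natural unless a base is shown.

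### 2.1 Types of Performance Metrics

**Definition 1.** For $\kappa\ge1$, the family $\varphi_\kappa$ consists of the metrics

$$\phi(C)=\frac{\langle A,C\rangle}{\langle B,C\rangle}\qquad\text{with}\qquad 1\le\langle B,C\rangle\le\kappa\ \text{ and }\ 0\le\phi(C)\le1\ \text{ on }\mathcal C.$$

The members of $\varphi_1$ are the *linear performance metrics* (LPMs). In general they are *linear-fractional performance metrics* (LFPMs).

For example, the binary $F_1$ measure and the Jaccard coefficient lie in $\varphi_{1+1/\zeta}$, where $\zeta$ is the probability of the positive class. We treat $\kappa$ as a known constant, and the constants in $O(\cdot)$ may depend on it.

### 2.2 Problem Setup

**Definition 2 (Oracle with feedback noise [1]).** A query is a pair $C,C'\in\mathcal C$. If $|\phi(C)-\phi(C')|\ge\epsilon_\Omega$, the answer is $\Omega(C,C')=\mathbb 1[\phi(C)>\phi(C')]$. Otherwise it is an arbitrary bit.

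Comparisons cannot distinguish $\phi$ from an increasing function of $\phi$. For instance, the Jaccard coefficient equals $F_1/(2-F_1)$. We therefore judge an elicited metric by the ranking it induces.

**Definition 3 (Error).** For a continuous $\hat\phi:\mathcal C\to\mathbb R$, let

$$\operatorname{err}(\hat\phi)=\max\{\phi(C)-\phi(C'):\ \hat\phi(C)\le\hat\phi(C')\}.$$

The *regret* of a classifier $h$ is $\max_{\mathcal C}\phi-\phi(C(h))$.

A classifier that maximizes $\hat\phi$ has regret at most $\operatorname{err}(\hat\phi)$. We prove upper bounds for error and lower bounds for regret, so the results hold for both.

**Definition 4 (Minimax error).** Let

$$\mathcal E_\kappa(k,Q,\epsilon_\Omega)=\sup_{\mathbb P}\ \inf_{\text{procedures}}\ \sup_{\phi\in\varphi_\kappa,\ \Omega}\ \mathbb E\operatorname{err}(\hat\phi).$$

A procedure knows $\mathbb P$, as in the population version of the problem in [1]. It may be adaptive and randomized, and it asks at most $Q$ queries. Its computation is unrestricted.

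## 3 Confusion Matrices

Noise is amplified when measurements at a few confusion matrices are extrapolated to all of $\mathcal C$. The next definition measures this effect.

**Definition 5.** Let $\lambda\ge1$. A finite set $S\subset\mathcal C$ is *$\lambda$-norming* if, for every matrix $M$,

$$\max_{C\in\mathcal C}|\langle M,C\rangle|\le\lambda\max_{C\in S}|\langle M,C\rangle|.$$

**Proposition 1 (Norming sets).** *There is an absolute constant $c$ with the following property. For every $\mathbb P$ and every integer $1\le T\le k$, the set $\mathcal C$ has a $(ck/T)$-norming subset of size at most $k^4(2T)^{c(T+T^3/k)}$.*

The proof studies the seminorm $\|M\|=\mathbb E\|M^\top\eta(X)\|_\infty$. We say that a finite set $\mathcal Z$ of linear functionals *approximates $\|\cdot\|$ within $\lambda$* if

$$\|M\|/\lambda\le\max_{Z\in\mathcal Z}|Z(M)|\le\|M\|\quad\text{for all }M.$$

The first lemma is a standard normal form, combining Lewis's change of density [8] with Schechtman's sampling argument [9].

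**Lemma 1 (Normal form).** *There are a probability measure $\mu$ on a set of at most $150k^3$ points, a kernel $K$ on that set, and a linear map $M\mapsto F$ into the $\mathbb R^k$-valued functions on that set, with the following properties. The quantity $\|F\|:=\mathbb E_x\|F(x)\|_\infty$ lies between $\frac13\|M\|$ and $\frac53\|M\|$, and*

$$|K(x,y)|\le k,\qquad \mathbb E_xK(x,y)^2\le k,\qquad F(x)=\mathbb E_y[K(x,y)F(y)].\tag{1}$$

*Here $\mathbb E_x$ and $\mathbb E_y$ denote integration against $\mu$.*

Let $\mathcal F$ be the resulting normed space of functions $F$. Its dimension is at most $k^2$. The next two lemmas are the core of the upper bound.

**Lemma 2 (Clustered sampling).** *Let $1\le T\le k$ be an integer and $s=\lceil T^2/k\rceil$. The norm of $\mathcal F$ is approximated within $88k/T$ by at most $(301k^4)^{sT}$ functionals.*

The idea is to pick $T$ decision regions of the best classifier at random, and to describe each by $s$ sample points. The resulting functional has value about $sT$. Its norm has a systematic part of size $sk$, because the regions are disjoint, and a sampling part of size $T\sqrt{sk}$. These balance at $s=T^2/k$, which uses $T^3/k$ points in all.

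For very small $T$, spending $\log k$ bits on each point is wasteful. Labelling many points at random reduces the cost to $\log T$ bits per correct label.

**Lemma 3 (Random labelling).** *Let $T\ge1$ be an integer with $4T^4\le k$. The norm of $\mathcal F$ is approximated within $16k/T$ by $O(k^4)\cdot(32T^4)^T$ functionals.*

## 4 Algorithms

We now measure the oracle's metric on a norming set $S$. Write $R_S=\max_S\phi-\min_S\phi$ and $R=R_{\mathcal C}$. The first step finds two well-separated matrices, whose mixtures serve as a ruler.

> **Algorithm 1: Finding a Ruler**
>
> 1. Fix $C^0\in S$ and set $C^1=C^2=C^0$.
> 2. For each $C\in S$, let $D=(C+C^0)/2$. If $\Omega(D,C^1)=1$, set $C^1=C$. If $\Omega(C^2,D)=1$, set $C^2=C$.
> 3. Compare $C^0$ with $C^1$, and then the winner with $C^2$. Output the final winner as $C^+$. Obtain $C^-$ in the same way, keeping the loser each time.

Put $\phi^\pm=\phi(C^\pm)$, $\Gamma=\phi^+-\phi^-$ and $C_\theta=(1-\theta)C^-+\theta C^+$.

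**Lemma 4.** *If $R_S>40\kappa^2\epsilon_\Omega$, then $\Gamma\ge R_S/(8\kappa)$.*

Let $b(C)=\langle B,C\rangle$ and $b^\pm=b(C^\pm)$. When $\Gamma>0$, the ruler defines two linear functions

$$p(C)=\frac{b(C)}{b^-}\cdot\frac{\phi^+-\phi(C)}{\Gamma},\qquad q(C)=\frac{b(C)}{b^+}\cdot\frac{\phi(C)-\phi^-}{\Gamma}.\tag{2}$$

They satisfy $(p,q)(C_\theta)=(1-\theta,\theta)$ and $b^-p+b^+q=b$. They determine the oracle's ranking, because

$$q(C)p(C')-q(C')p(C)=\frac{b(C)b(C')}{b^+b^-}\cdot\frac{\phi(C)-\phi(C')}{\Gamma}.\tag{3}$$

> **Algorithm 2: Measuring Against the Ruler**
>
> Input: a $\lambda$-norming set $S$, a ruler $C^\pm\in S$, and a tolerance $\epsilon\in(0,1)$. Let $\omega=1/(48\kappa^2)$.
>
> 1. For each $C\in S$ and $i\in\{1,2\}$, let $D_i=(C_{i/3}+\omega C)/(1+\omega)$. Bisect $[0,1]$ for $\lceil\log_2(\lambda/\epsilon)\rceil$ rounds. In each round, query $\Omega(D_i,C_\theta)$ at the midpoint $\theta$, and keep the upper half if the answer is 1 and the lower half otherwise. Let $\hat\xi_i$ be the final midpoint.
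> 2. Set $\displaystyle\tilde p(C)=\frac1{3\omega}\Big(\frac{1-\hat\xi_2}{\hat\xi_2-\hat\xi_1}-1\Big)$ and $\displaystyle\tilde q(C)=\frac1{3\omega}\Big(\frac{\hat\xi_1}{\hat\xi_2-\hat\xi_1}-1\Big)$.
> 3. Output linear functions $\hat p$ and $\hat q$ that minimize $\max_S|\hat p-\tilde p|$ and $\max_S|\hat q-\tilde q|$.

**Lemma 5.** *Let $\nu=\epsilon_\Omega+\epsilon/\lambda$. If $\Gamma\ge R_S/(8\kappa)$ and $\Gamma\ge16\kappa\nu$, then $|\hat p-p|$ and $|\hat q-q|$ are $O(\lambda\nu/\Gamma)$ on all of $\mathcal C$.*

## 5 Metric Elicitation

A ruler chosen from $S$ may span only a small part of the range of $\phi$. A second pass corrects this.

> **Elicitation Procedure**
>
> 1. Run Algorithms 1 and 2 on $S$. If $\kappa=1$, output $\hat\phi=\hat q$.
> 2. Otherwise, add to $S$ a maximizer of $|\hat q|$ over $\mathcal C$, and run both algorithms again.
> 3. Choose $\beta>0$ such that $\hat p+\beta\hat q>0$ on $\mathcal C$, and output $\hat\phi=\hat q/(\hat p+\beta\hat q)$.
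>
> If a step is undefined, output $\hat\phi=0$.

**Proposition 2.** *If $S$ is $\lambda$-norming, the procedure asks $O(|S|\log(2\lambda/\epsilon))$ queries and has error $O(\lambda\epsilon_\Omega+\epsilon)$ for every $\phi\in\varphi_\kappa$.*

The procedure is deterministic and does not need to know $\epsilon_\Omega$.

## 6 Guarantees

Propositions 1 and 2 together give the upper bound.

**Theorem 1 (Upper bound).** *For every $\mathbb P$, every integer $1\le T\le k$ and every $\epsilon\in(0,1)$, metrics in $\varphi_\kappa$ can be elicited with error $O(\frac kT\epsilon_\Omega+\epsilon)$ using $k^4(2T)^{O(T+T^3/k)}\log(k/\epsilon)$ queries.*

For $k=2$, the error is $O(\epsilon_\Omega+\epsilon)$ after $O(\log(2/\epsilon))$ queries. To compare with [1], suppose that $\mathcal C$ contains a disc of radius $r$ in the $(TP,TN)$ plane. Two unit weight vectors at angle $\vartheta$ then give error at least $2r\sin(\min\{\vartheta,\pi/2\})$. Hence the weights are recovered within $O((\epsilon_\Omega+\epsilon)/r)$, and the square root in [1, Theorem 2] can be avoided.

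Our main result shows that the dependence on $k$ and $T$ in Theorem 1 is necessary.

**Theorem 2 (Lower bound).** *Let $120\le T\le k/4$ and $0<\epsilon_\Omega\le k^{-2}$. Put*

$$\Lambda=\min\Big\{\log k,\ \Big(\frac{\log k}{\log(k/T)}\Big)^2\Big\}.$$

*There is a distribution $\mathbb P$ with the following property. Consider any procedure that outputs a classifier after at most $Q$ queries, where*

$$8Q+4\le T^{\frac1{1000}\left(T+\frac{T^3}{k\Lambda}\right)}.\tag{4}$$

*For some LPM and some oracle with feedback noise $\epsilon_\Omega$, its regret is at least $\frac{k}{8T}\epsilon_\Omega$ with probability at least $3/4$. This LPM gives weight $\frac34$ to every correct prediction, and weight within $k^2\epsilon_\Omega/480$ of $\frac14$ to every incorrect one.*

The hard instance gives each of $N$ inputs a secret preferred label among many labels that tie for accuracy. A query reveals nothing unless it guesses a $T/k$ fraction of these labels, which has probability $T^{-\Omega(NT/k)}$.

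The difficulty is to make $N$ large. The vectors $\eta(x)$ lie in $\mathbb R^k$, so a linear metric can assign rewards independently to at most $k$ inputs. This gives the term $T$ in (4). However, interference of relative size $T/k$ between inputs is itself hidden by the noise. A subspace of dimension about $(k/T)^2$ holds about $k$ vectors with inner products this small, and $\mathbb R^k$ contains about $T^2/k$ orthogonal such subspaces. So $N$ can be about $T^2$, which gives the cubic term.

**Remark 1.** The finite support and the exact ties in the hard instance are inessential. Theorem 2 also holds for a distribution under which $\eta(X)$ has a density on $\Delta_k$, with the regret bound reduced by $\epsilon_\Omega/8$.

**Theorem 3 (Minimax rate).** *Fix $\kappa\ge1$ and $\delta\in(0,1)$, and let $k$ be sufficiently large. Suppose that $k^5\le Q\le\exp(k^{2-\delta})$ and $2^{-Q^{1/10}}\le\epsilon_\Omega\le k^{-2}$. With $t=\log Q/\log\log Q$,*

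$$\mathcal E_\kappa(k,Q,\epsilon_\Omega)=\Theta\Big(\frac kt+\Big(\frac{k^2}t\Big)^{1/3}\Big)\cdot\epsilon_\Omega,$$

*where the constants depend only on $\kappa$ and $\delta$.*

The lower limit on $\epsilon_\Omega$ only ensures that the budget suffices to bisect down to the noise level. The two ends of the range of budgets behave as follows.

**Corollary 1.**

1. *Error $O(k\epsilon_\Omega+\epsilon)$ is achievable with $O(k^2\log(k/\epsilon))$ queries.*
2. *Error $O(\epsilon_\Omega+\epsilon)$ is achievable with $O(5^{k^2}\log(2/\epsilon))$ queries.*
3. *Let $k$ be large, $0<\epsilon_\Omega\le k^{-2}$ and $1\le a\le\sqrt k/11$. If $\mathcal E_\kappa(k,Q,\epsilon_\Omega)\le a\epsilon_\Omega$, then $Q\ge\exp(\Omega(k^2/a^3))$.*

## 7 Related Work

The closest work is on metric elicitation for binary [1], multiclass [2], fair [3] and quadratic [4] metrics. The error bounds of [1, 2] scale with $\sqrt{\epsilon_\Omega}$ and depend on the distribution, through density bounds or the radius of a ball inside $\mathcal C$. The lower bounds of [1, 4] count the queries needed to reach a given resolution, and do not address amplification. Shao et al. [5] elicit linear preferences over policies from imprecise comparisons, with a loss that scales as the cube root of the noise. Like Algorithm 2, their method bisects over mixtures with a benchmark, which is the classical standard gamble of utility assessment. Ajtai et al. [15] study the same noise model for unstructured items.

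Proposition 1 concerns coarse approximation by polytopes. Barvinok's theorem [6] for symmetric convex bodies, applied in dimension $d=k^2$, gives the factor $O(k/T)$ with $\exp(O(T^2\log(ek/T)))$ points. Eisenbrand et al. [7] show that his factor $\sqrt d$ is optimal for polynomially many points. For zonotopes they use Lewis position and random sampling to gain a factor $T$ at cost $\exp(O(T^2))$, which they prove optimal at polynomial budgets. In both works the exponent is quadratic in $T$. For confusion matrices it is $(T+T^3/k)\log T$. At $T=\sqrt k$, for example, this lowers Barvinok's $\exp(O(k\log k))$ to $\exp(O(\sqrt k\log k))$.

Several tools are borrowed. Lemma 2 is a two-stage form of Maurey's empirical method [10]. An oracle that answers according to a fixed reference is standard in lower bounds for statistical queries; see [13, 14] for the related problem of mean estimation in a norm. The nearly orthogonal vectors come from DeVore's construction [11], and storing labels in sums of such vectors is the idea of a linear associative memory [12].

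## 8 Conclusion

Under the feedback model of [1], query-efficient elicitation with $k$ classes must magnify the oracle's noise by a factor of nearly $k$, and we determined how this factor falls as the budget grows. Two small gaps remain outside the range of Theorem 3. For budgets between $k^2\log(k/\epsilon_\Omega)$ and $k^5$, our bounds on the error differ by a factor $O(\log k/\log\log k)$. For $T=k^{1-o(1)}$, our bounds on $\log Q$ differ by a factor $O(\Lambda)$, which is $O(\log k)$. We have not optimized the dependence on $\kappa$, and we leave running time and restricted classifier families open.

## Appendix A: The Hard Instance

Let $T$, $k$, $\epsilon_\Omega$ and $\Lambda$ be as in Theorem 2. Put $\alpha=T/k\le1/4$ and $n=\lfloor k/4\rfloor\ge k/5$.

**Lemma 6.** *There is a set $\mathcal X$ of $N\ge\max\{k/5,\ T^2/(250\Lambda)\}$ unit vectors in $\mathbb R^n$, divided into blocks of size at most $n$, with two properties. Different blocks are supported on disjoint sets of coordinates. Distinct vectors $x,x'$ in one block satisfy $|\langle x,x'\rangle|\le\alpha$.*

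*Proof.* We first find $n$ unit vectors with pairwise inner products in $[-\alpha,\alpha]$, in a dimension $r\le5\Lambda/\alpha^2$. We use the better of two constructions.

- Let $D=\lfloor\log k/\log(1/\alpha)\rfloor\ge1$, and choose a prime $m\in[D/\alpha,2D/\alpha]$. There are $m^{D+1}\ge k$ polynomials of degree at most $D$ over $\mathbb F_m$. Take the indicator vectors of their graphs in $\mathbb F_m^2$, divided by $\sqrt m$. Two graphs share at most $D$ points, so the inner products lie in $[0,\alpha]$. Here $r=m^2\le4D^2/\alpha^2$.
- Let $r=\lceil4\alpha^{-2}\log k\rceil\le5\alpha^{-2}\log k$, and take $n$ independent uniform vectors in $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-r\alpha^2/2}\le2k^{-2}$. Hence with positive probability no pair fails.

If $r\le n$, place $\lfloor n/r\rfloor$ copies of this system on disjoint coordinates. This gives at least $n^2/(2r)$ vectors. The standard basis always gives $n$ vectors, which exceeds $n^2/(2r)$ when $r>n$. So we obtain $N\ge\max\{n,\ n^2/(2r)\}$, and $n^2/(2r)\ge T^2/(250\Lambda)$. ∎

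**The distribution.** Let $X$ be uniform on $\mathcal X$, and let $J=\{2n+1,\dots,k\}$. For $i\le n$ and $j\in J$, set

$$\eta_i(x)=\frac{1+x_i}{2k},\qquad\eta_{n+i}(x)=\frac{1-x_i}{2k},\qquad\eta_j(x)=\frac{k-n}{k(k-2n)}.$$

These are nonnegative and sum to one. The first $2n$ entries are at most $1/k$, and the others are equal and exceed $1/k$. Hence every classifier that predicts only labels in $J$ maximizes the rescaled accuracy

$$\phi_0(C)=\tfrac14+\tfrac12\operatorname{tr}C.$$

**The metrics.** Let $\pi:\mathcal X\to J$ be injective on each block. For $j\in[k]$, put $z_j=\sum_{x:\pi(x)=j}x$. This sum has at most one term from each block. Therefore $\|z_j\|_\infty\le1$, and

$$\langle z_{\pi(x)},x\rangle=1,\qquad|\langle z_j,x\rangle|\le\alpha\quad\text{for }j\ne\pi(x).\tag{5}$$

Define $W$ by $W_{ij}=k(z_j)_i$ and $W_{n+i,j}=-k(z_j)_i$ for $i\le n$, with all other rows zero. Then $(W^\top\eta(x))_j=\langle z_j,x\rangle$. Let

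$$\phi_\pi(C)=\phi_0(C)+\gamma\langle W,C\rangle,\qquad\gamma=\frac{\epsilon_\Omega}{4\alpha}.$$

The nonzero entries of $W$ have row index at most $2n$ and column index in $J$, so the diagonal of $W$ is zero. Also $\gamma|W_{ij}|\le k^2\epsilon_\Omega/(4T)\le k^2\epsilon_\Omega/480$. Thus $\phi_\pi$ has the weights stated in Theorem 2, and $\phi_\pi\in\varphi_1$.

**The oracle.** The oracle $\Omega_\pi$ answers according to $\phi_0$ when $|\phi_\pi(C)-\phi_\pi(C')|<\epsilon_\Omega$, and according to $\phi_\pi$ otherwise. It satisfies Definition 2.

## Appendix B: Proofs

We use three standard facts.

- *Nets.* For $0<\varepsilon\le1$, any subset of the unit ball of a $d$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^d$.
- *Chernoff's bound.* The average of $m$ independent variables in $[0,k]$ with mean 1 lies outside $[3/4,5/4]$ with probability at most $2e^{-m/(48k)}$.
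- *Bennett's inequality* [16, Theorem 2.9]. If independent variables lie in $[0,b]$ and their variances sum to at most $V$, then their sum exceeds its mean by $z$ with probability at most $(eV/(bz))^{z/b}$.

### Proof of Theorem 2

Choose $\pi$ by drawing an independent uniform injection into $J$ on each block. For a classifier $h$, define its agreement with $\pi$ by

$$\operatorname{ag}(h)=\frac1N\sum_xh_{\pi(x)}(x).$$

*Large agreement is unlikely.* Fix $h$ and reveal the values $\pi(x)$ one at a time. Given the past, each is uniform over at least $|J|-n\ge k/4$ labels. Hence $h_{\pi(x)}(x)\in[0,1]$ has conditional mean at most $4/k$. Using $e^{\theta u}\le1+(e^\theta-1)u$ for $u\in[0,1]$, we obtain for $\theta>0$

$$\mathbb E\,e^{\theta N\operatorname{ag}(h)}\le\exp\big(\tfrac{4N}k(e^\theta-1)\big).$$

Take $e^\theta=T/4$. Since $T\ge120>(4e)^2$, Markov's inequality and Lemma 6 give

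$$\Pr[\operatorname{ag}(h)\ge\alpha]\le(4e/T)^{\alpha N}\le T^{-\alpha N/2}\le T^{-\frac1{1000}\left(T+\frac{T^3}{k\Lambda}\right)}.\tag{6}$$

*Small agreement is invisible.* If $\operatorname{ag}(h)<\alpha$, then (5) gives

$$-\alpha\le\langle W,C(h)\rangle<2\alpha.\tag{7}$$

For two such classifiers, their difference under $\phi_\pi$ is within $3\alpha\gamma=\frac34\epsilon_\Omega$ of their difference under $\phi_0$. If the first difference has magnitude at least $\epsilon_\Omega$, the second has the same strict sign. So in all cases $\Omega_\pi$ answers as $\phi_0$ would.

*Conclusion.* Fix the procedure's random seed, and run it against the noiseless oracle for $\phi_0$. Choose a classifier realizing each queried matrix. Together with the output $\hat h$, this gives at most $2Q+1$ classifiers, none depending on $\pi$. By (4) and (6), with probability at least $3/4$ all of them have agreement below $\alpha$. On this event, induction on the queries shows that the run against $\Omega_\pi$ is identical, so it also outputs $\hat h$.

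The classifier $x\mapsto\pi(x)$ has score $\max\phi_0+\gamma$ under $\phi_\pi$. By (7), $\hat h$ has score at most $\max\phi_0+2\alpha\gamma$. Its regret is therefore at least

$$\gamma(1-2\alpha)\ge\frac\gamma2=\frac k{8T}\epsilon_\Omega.$$

Averaging over the seed shows that, for some fixed $\pi$, this happens with probability at least $3/4$. ∎

### Proof of Remark 1

Append to the input an independent uniform point $\xi\in\Delta_k$. Replace $\eta(x)$ by $(1-\tau)\eta(x)+\tau\xi$, where $\tau=\epsilon_\Omega/16$. The new vector has a density on $\Delta_k$.

To a classifier $h'(x,\xi)$ associate $h(x)=\mathbb E_\xi h'(x,\xi)$. All weights of $\phi_0$ and $\phi_\pi$ lie in $[0,1]$. So under either metric, the new score of $h'$ is within $\tau$ of the old score of $h$. Repeat the preceding proof, using the agreement of $h$. The discrepancy between the two differences is now less than $\frac34\epsilon_\Omega+4\tau=\epsilon_\Omega$, so the answers are again those of $\phi_0$. The regret bound falls by at most $2\tau$. ∎

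### Proof of Lemma 1

*Change of density.* This step applies to any bounded, almost surely nonzero random vector $\eta$ in $\mathbb R^k$. Identify the span of its support with $\mathbb R^n$, where $n\le k$, and write $|\cdot|$ for the Euclidean norm. The map $L\mapsto\mathbb E|L\eta|$ is a norm on $n\times n$ matrices. Let $L$ maximize the determinant on its unit ball, and put $v=L\eta$. Then $L$ is invertible and $\mathbb E|v|=1$.

For every matrix $H$ and small $\theta$, maximality gives $\det(I+\theta H)\le(\mathbb E|v+\theta Hv|)^n$, with equality at $\theta=0$. Differentiating gives $\operatorname{tr}H=n\,\mathbb E[v^\top Hv/|v|]$, and hence $n\,\mathbb E[vv^\top/|v|]=I$. Define

$$d\mu=|v|\,d\mathbb P,\qquad u=\frac v{|v|},\qquad K(x,y)=n\langle u(x),u(y)\rangle,\qquad F=\frac{M^\top\eta}{|v|}.$$

Then $n\,\mathbb E_x[uu^\top]=I$, and $F$ is a linear function of $u$. This proves (1). Moreover $\|F\|=\|M\|$, and (1) implies

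$$\|F(x)\|_\infty\le k\|F\|.\tag{8}$$

*Discretization.* Draw $m=150k^3$ independent points $x_i$ from $\mu$, and let $\|F\|'=\frac1m\sum_i\|F(x_i)\|_\infty$. Take a $\frac14$-net of the unit sphere of size at most $9^{k^2}$. We have $2\cdot9^{k^2}e^{-150k^2/48}<1$. By (8) and Chernoff's bound, some sample therefore has $\|F\|'\in[3/4,5/4]$ throughout the net.

Let $U$ be the maximum of $\|F\|'$ on the unit sphere. Then $U\le5/4+U/4$, so $U\le5/3$. The minimum is at least $3/4-U/4\ge1/3$.

Finally, $\|F\|'=\mathbb E\|M^\top\eta'\|_\infty$, where $\eta'$ is uniform over the $m$ vectors $\eta(x_i)/|v(x_i)|$. Applying the change of density to $\eta'$ gives the lemma. ∎

### Proof of Lemma 2

There are at most $300k^4$ evaluation functionals $F\mapsto\pm F_j(x)$. Consider all sums of at most $sT$ of them, and keep those whose dual norm is at most $22sk$. Let $\mathcal Z$ consist of these sums divided by $22sk$. Then $|\mathcal Z|\le(301k^4)^{sT}$. It suffices to show that for each $F$ with $\|F\|=1$, some retained sum $Z$ has $Z(F)\ge sT/4$.

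*First stage: regions.* Choose a label $j(x)$ and a sign $\sigma(x)$ such that $\sigma(x)F_{j(x)}(x)=\|F(x)\|_\infty$. For each nonempty region $R_j=\{x:j(x)=j\}$, split its indicator function into $\lceil k\mu(R_j)\rceil$ equal summands, which we call *pieces* with label $j$. There are at most $2k$ pieces. Each has integral at most $1/k$, and together they sum to the constant 1.

Add zero pieces, with arbitrary labels, and arrange all pieces in $T$ rows of length $\ell=\lceil2k/T\rceil$. Note that $2k/T\le\ell\le3k/T$. From each row $a$, independently choose a uniform piece $\rho_a$, and let $j_a$ be its label. For every $x$,

$$\sum_a\rho_a(x)\le1,\qquad\mathbb E\sum_a\rho_a(x)=\frac1\ell.\tag{9}$$

*Second stage: points.* For each $a$, make $s$ independent draws. A draw returns the point $x$ with probability $k\rho_a(x)\mu(x)$, and returns nothing with the remaining probability. For $G\in\mathcal F$, define

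$$Z(G)=\sum_{a=1}^T\ \sum_{x\text{ drawn for }a}\sigma(x)G_{j_a}(x).$$

By (8) and (9),

$$\mathbb EZ(F)=\frac{sk}\ell\ge\frac{sT}3,\qquad0\le Z(F)\le sTk.\tag{10}$$

*The systematic part.* Let $\bar Z$ be the conditional mean of $Z$ given the chosen pieces. By (9),

$$|\bar Z(G)|=sk\,\Big|\mathbb E_x\sum_a\rho_a(x)\sigma(x)G_{j_a}(x)\Big|\le sk\|G\|.$$

*The sampling part.* Put

$$U_a(y)=\sum_{x\text{ drawn for }a}\sigma(x)K(x,y),\qquad D_a(y)=\big|U_a(y)-\mathbb E[U_a(y)\mid\rho_a]\big|.$$

The last identity in (1) gives $Z(G)=\sum_a\mathbb E_y[U_a(y)G_{j_a}(y)]$. Therefore

$$|Z(G)-\bar Z(G)|\le\|G\|\max_y\sum_aD_a(y).$$

Fix $y$. The variables $D_a(y)$ are independent and lie in $[0,2sk]$. The draws are independent given $\rho_a$, so (1) and (9) give

$$\sum_a\mathbb ED_a(y)^2\le sk\,\mathbb E_x\Big[K(x,y)^2\ \mathbb E\sum_a\rho_a(x)\Big]\le\frac{sk^2}\ell\le\frac{skT}2.$$

Since $T^2\le sk$, the Cauchy–Schwarz inequality gives $\sum_a\mathbb ED_a(y)\le T\sqrt{sk}\le sk$. We also have $T/(sk)\le k^{-1/2}$. Bennett's inequality with $b=2sk$ and $z=20sk$ yields

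$$\Pr\Big[\sum_aD_a(y)>21sk\Big]\le\Big(\frac{eT}{80sk}\Big)^{10}\le\Big(\frac e{80}\Big)^{10}k^{-5}.$$

There are at most $150k^3$ points $y$. So, outside an event of probability at most $1/(12k)$, the dual norm of $Z$ is at most $22sk$, and $Z$ is retained.

By (10), the exceptional event contributes at most $sT/12$ to $\mathbb EZ(F)$. Hence some retained sum has $Z(F)\ge sT/3-sT/12=sT/4$. ∎

### Proof of Lemma 3

Let $\tau=k/T$. Write $K=K^{\rm lo}+K^{\rm hi}$, where $K^{\rm hi}=K\cdot\mathbb 1[|K|>\tau]$. By (1), for every $y$,

$$\mu\{x:K^{\rm hi}(x,y)\ne0\}\le\frac{T^2}k,\qquad\mathbb E_x|K^{\rm hi}(x,y)|\le T.\tag{11}$$

Set $F^{\rm lo}(x)=\mathbb E_y[K^{\rm lo}(x,y)F(y)]$, and define $F^{\rm hi}$ likewise. Then $F=F^{\rm lo}+F^{\rm hi}$. If $\|F\|=1$, at least one of the following cases holds.

*Case 1: $\mathbb E_x\|F^{\rm lo}(x)\|_\infty\ge1/2$.* The functionals $F\mapsto F^{\rm lo}_j(x)/\tau$ have dual norm at most 1, and there are at most $150k^4$ of them. We include them all in $\mathcal Z$. In this case one of them has absolute value at least $T/(2k)$ at $F$.

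*Case 2: $\mathbb E_x\|F^{\rm hi}(x)\|_\infty\ge1/2$.* We construct a random functional whose law does not depend on $F$. Let $w=\lfloor k/(4T^4)\rfloor\ge k/(8T^4)$, and draw $x_1,\dots,x_{Tw}$ independently from $\mu$. Let $V_i$ be the set of $y$ for which $i$ is the only index with $K^{\rm hi}(x_i,y)\ne0$. Define

$$g_i=\frac1k\,\mathbb E_y\big[\mathbb 1[y\in V_i]\,K^{\rm hi}(x_i,y)F(y)\big]\in\mathbb R^k.$$

Draw independent uniform labels $j_i\in[k]$ and signs $\sigma_i$, and set $Z(F)=\sum_i\sigma_i(g_i)_{j_i}$. The sets $V_i$ are disjoint and $|K|\le k$, so $Z$ has dual norm at most 1.

The vector $kg_i$ differs from $F^{\rm hi}(x_i)$ only through points $y$ at which some other index also has a nonzero kernel value. By independence and (11),

$$\mathbb E\|kg_i-F^{\rm hi}(x_i)\|_\infty\le\mathbb E_y\Big[\|F(y)\|_\infty\cdot T\cdot Tw\cdot\frac{T^2}k\Big]\le\frac14.$$

Hence $\mathbb E\|g_i\|_\infty\ge1/(4k)$.

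Given the points, choose $j_i^*$ and $\sigma_i^*$ with $\sigma_i^*(g_i)_{j_i^*}=\|g_i\|_\infty$. Divide the indices into $T$ groups of size $w$. Let $E$ be the event that each group has exactly one index with $j_i=j_i^*$, and that this index also has $\sigma_i=\sigma_i^*$. Whatever the points are, $E$ has conditional probability

$$P_0=\Big(\frac w{2k}\Big(1-\frac1k\Big)^{w-1}\Big)^T\ge\Big(\frac w{4k}\Big)^T\ge(32T^4)^{-T}.$$

So conditioning on $E$ does not change the law of the points. Given $E$ and the points, the distinguished index is uniform in each group. The remaining signs are still uniform and independent of the labels. Therefore

$$\mathbb E[Z(F)\mid E]=\frac1w\sum_i\mathbb E\|g_i\|_\infty\ge\frac T{4k}.$$

Since $Z(F)\le1$, it follows that $\Pr[Z(F)\ge T/(8k)]\ge P_0/(8k)$.

*All $F$ at once.* Take a $T/(16k)$-net of the unit sphere of $\mathcal F$, of size at most $(48k)^{k^2}$. Add to $\mathcal Z$ a total of $\lfloor8k^3\log(48k)/P_0\rfloor+1$ independent copies of $Z$. A net point in Case 2 is missed by all copies with probability less than $(48k)^{-k^2}$. So for some choice of the copies, every net point has $\max_{\mathcal Z}|Z(F)|\ge T/(8k)$. All the functionals have dual norm at most 1, so every unit vector has $\max_{\mathcal Z}|Z(F)|\ge T/(16k)$. ∎

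### Proof of Proposition 1

If $4T^4\le k$, use Lemma 3. Otherwise use Lemma 2, noting that then $301k^4\le(2T)^{O(1)}$ and $sT\le T+T^3/k$. Multiply the functionals by $3/5$. By Lemma 1, we obtain at most $k^4(2T)^{O(T+T^3/k)}$ functionals that approximate $\|M\|$ within some $\lambda_0=O(k/T)$.

It remains to realize them by classifiers. The support function of the compact convex set $\mathcal C-\mathcal C$ is

$$\operatorname{wid}(M)=\mathbb E\Big[\max_j(M^\top\eta(X))_j-\min_j(M^\top\eta(X))_j\Big].$$

Let $M^\circ$ be obtained from $M$ by subtracting from each row its mean. This centers the vector $M^\top\eta(x)$, so

$$\|M^\circ\|\le\operatorname{wid}(M)\le2\|M^\circ\|.$$

Each linear map $M\mapsto Z(M^\circ)$ is thus bounded above by $\operatorname{wid}$. By separation, it equals $\langle M,C_Z-C_Z'\rangle$ for some $C_Z,C'_Z\in\mathcal C$. Let $S$ consist of all these matrices.

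If $m=\max_S|\langle M,C\rangle|$, then $\operatorname{wid}(M)\le2\lambda_0\max_Z|Z(M^\circ)|\le4\lambda_0m$. Hence $\max_{\mathcal C}|\langle M,C\rangle|\le(1+4\lambda_0)m$. ∎

### Proof of Lemma 4

The answer $\Omega(C,C')=1$ implies $\phi(C)\ge\phi(C')-\epsilon_\Omega$, and the answer 0 implies $\phi(C)\le\phi(C')+\epsilon_\Omega$. Put $v=\phi-\phi(C^0)$. Assume that $\max_Sv\ge R_S/2$. Otherwise $\max_S(-v)\ge R_S/2$, and the same argument applies to $-v$ and $C^2$.

For $D=(C+C^0)/2$ we have $v(D)=\theta v(C)$, where

$$\theta=\frac{b(C)}{b(C)+b(C^0)}\in\Big[\frac1{2\kappa},\ 1-\frac1{2\kappa}\Big].$$

Just after a maximizer of $v$ on $S$ is processed, either answer leaves

$$v(C^1)\ge\frac{R_S}{4\kappa}-\epsilon_\Omega>2\kappa\epsilon_\Omega.$$

A later replacement of $C^1$ by $C$ requires $\theta v(C)\ge v(C^1)-\epsilon_\Omega\ge(1-\frac1{2\kappa})v(C^1)$, and hence $v(C)\ge v(C^1)$. So the bound persists to the end.

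Step 3 loses at most $2\epsilon_\Omega$ for each of $C^+$ and $C^-$. Therefore $\Gamma\ge R_S/(4\kappa)-5\epsilon_\Omega\ge R_S/(8\kappa)$. ∎

### Proof of Lemma 5

Fix $C\in S$, and abbreviate $p=p(C)$ and $q=q(C)$. By (2), $|p|,|q|\le\kappa R_S/\Gamma\le8\kappa^2$, so $|\omega p|,|\omega q|\le1/6$. The pair $(p(D_i),q(D_i))$ is proportional to $(1-i/3+\omega p,\ i/3+\omega q)$, whose entries are positive. By (3), $\phi(D_i)=\phi(C_{\xi_i})$, where

$$\xi_i=\frac{i/3+\omega q}{1+\omega p+\omega q}\in(0,1).$$

Identity (3) also gives $\phi(C_\theta)-\phi(C_{\theta'})\ge\Gamma(\theta-\theta')/\kappa$ for $\theta\ge\theta'$. So a bisection answer can be wrong only when $|\theta-\xi_i|\le\kappa\epsilon_\Omega/\Gamma$, and $\xi_i$ always stays within this distance of the current interval. Since $\Gamma\le1$,

$$|\hat\xi_i-\xi_i|\le\frac\epsilon\lambda+\frac{\kappa\epsilon_\Omega}\Gamma\le\frac{\kappa\nu}\Gamma\le\frac1{16}.$$

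The formulas in Step 2 return $p$ and $q$ exactly when evaluated at $(\xi_1,\xi_2)$. We have $\xi_2-\xi_1\ge1/4$, and so $\hat\xi_2-\hat\xi_1\ge1/8$. On the part of $[0,1]^2$ where this difference is at least $1/8$, the formulas are $O(1)$-Lipschitz. Hence $\tilde p$ and $\tilde q$ have error $O(\nu/\Gamma)$ on $S$.

The true functions are candidates in Step 3, so $\hat p$ and $\hat q$ have at most twice this error on $S$. Since $\hat p-p$ and $\hat q-q$ are linear and $S$ is $\lambda$-norming, the lemma follows. ∎

### Proof of Proposition 2

The query count is immediate. Let $c_1$ be a sufficiently large constant depending on $\kappa$. If $R<c_1\lambda\nu$, every output has error $O(\lambda\nu)$. So assume $R\ge c_1\lambda\nu$.

*First pass.* The linear function $b\cdot(\phi-\phi(C^0))$ has absolute value at least $R/2$ somewhere on $\mathcal C$, and at most $\kappa R_S$ on $S$. Hence $R_S\ge R/(2\kappa\lambda)\ge c_1\nu/(2\kappa)$. Lemmas 4 and 5 therefore apply, to $S$ and to any finite superset of $S$ in $\mathcal C$.

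If $\kappa=1$, then $q=(\phi-\phi^-)/\Gamma$. So $\phi^-+\Gamma\hat q$ is uniformly within $O(\lambda\nu)$ of $\phi$, and we are done.

In general, (2) gives $\max_{\mathcal C}|q|\ge R/(2\kappa\Gamma)$. The added matrix $C^*$ thus satisfies

$$|q(C^*)|\ge\frac R{2\kappa\Gamma}-O\Big(\frac{\lambda\nu}\Gamma\Big)\ge\frac R{4\kappa\Gamma}.$$

By (2) again, $|\phi(C^*)-\phi^-|\ge R/(4\kappa^2)$.

*Second pass.* Lemma 4 now gives $\Gamma\ge R/(32\kappa^3)$. For the new ruler, $|p|,|q|\le32\kappa^4$ on all of $\mathcal C$. The uniform error in Lemma 5 is $e=O(\lambda\nu/\Gamma)=O(1/c_1)$, which we may take to be at most $1/(4\kappa)$. Then $b^-\hat p+b^+\hat q\ge b-2\kappa e\ge1/2$, so a suitable $\beta$ exists.

For any suitable $\beta$, the inequality $\hat\phi(C)\le\hat\phi(C')$ is equivalent to $\hat q(C)\hat p(C')-\hat q(C')\hat p(C)\le0$. It forces the left side of (3) to be at most $O(e)$. Hence $\phi(C)-\phi(C')\le O(\Gamma e)=O(\lambda\epsilon_\Omega+\epsilon)$. ∎

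### Proof of Theorem 3

Let $T_*=\min\{t,(kt)^{1/3}\}$, so that the claimed rate is $\Theta(k\epsilon_\Omega/T_*)$. Since $t\le k^{2-\delta}$, we have $\sqrt t\le T_*\le k^{1-\delta/3}$. Also $t\to\infty$ as $k\to\infty$.

*Upper bound.* Apply Theorem 1 with $\epsilon=\epsilon_\Omega$ and $T=\lfloor aT_*\rfloor$, for a small constant $a>0$. Then $T+T^3/k\le2at$ and $\log(2T)\le\log\log Q$. So the factor $(2T)^{O(T+T^3/k)}$ is at most $Q^{1/20}$. Moreover $k^4\le Q^{4/5}$ and $\log(k/\epsilon_\Omega)=O(Q^{1/10})$. The number of queries is $O(Q^{19/20})$, which is at most $Q$ for large $k$.

*Lower bound.* Apply Theorem 2 with $T=aT_*$, for a large constant $a$. For large $k$ we have $120\le T\le k^{1-\delta/4}\le k/4$, and so $1\le\Lambda\le16/\delta^2$. Then

$$T+\frac{T^3}{k\Lambda}\ge\frac{a\delta^2t}{16},\qquad\log T\ge\frac14\log\log Q.$$

For $a=128000/\delta^2$, the right side of (4) is at least $Q^2\ge8Q+4$. Given any procedure, let it output a classifier maximizing $\hat\phi$. Theorem 2 shows that its expected error is at least $\frac34\cdot\frac k{8T}\epsilon_\Omega$ for some metric in $\varphi_1\subset\varphi_\kappa$. ∎

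### Proof of Corollary 1

1. Barvinok [6, Lemma 3.1] proves that every compact subset of $\mathbb R^d$ has a $3\sqrt d$-norming subset of size at most $4d$. Apply Proposition 2 with $d=k^2$.
2. Take a $\frac12$-net $S$ of $\mathcal C$ in the norm whose unit ball is $\operatorname{conv}(\mathcal C\cup-\mathcal C)$, with $|S|\le5^{k^2}$. Every linear $f$ satisfies $\max_{\mathcal C}|f|\le\max_S|f|+\frac12\max_{\mathcal C}|f|$, so $S$ is 2-norming. Apply Proposition 2.
3. Take $T=k/(11a)\ge\sqrt k$ in Theorem 2. If (4) held, the expected error would be at least $\frac{33}{32}a\epsilon_\Omega$. So (4) fails. Since $\Lambda\le\log k\le2\log T$, this gives $\log(8Q+4)>T^3/(2000k)=\Omega(k^2/a^3)$. ∎
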